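\documentclass[10pt]{amsart}

\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pnorm}[1]{\lVert #1\rVert_{\mathrm{path}}}
\newcommand{\Mod}{\mathcal M}
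\newcommand{\Inf}{\mathcal E}
\newcommand{\Loss}{\mathcal L}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\acc}{acc}

\title[Undetectable Grokking]
{On Undetectable Grokking and the Horizon of Training-Only Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Amir has shown, by varying the evaluation law, that a training trajectory
does not determine whether or when generalization occurs. We determine
how much of this obstruction survives when the \(n\) training examples
are drawn independently from the evaluation law itself. We consider
squared-loss gradient flows of smooth models with a normalized initial
kernel and a curvature parameter \(\kappa\), which vanishes when the kernel
is fixed. We prove that inference from the training sample has a horizon,
equal to \(\min\{n^3,1/\kappa\}\) up to an arbitrarily small power of \(n\).
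Before the horizon, an explicit jackknife of high order recovers the
distribution of the evaluation margins, in every dimension and with no
assumption on the data. After it, no statistic does so. In particular,
we construct a linear model which memorizes at a time of order \(n\),
remains at chance level until time \(n^3\), and generalizes by time
\(n^{3+o(1)}\), although its training sample is asymptotically
indistinguishable from one with purely random labels. When the kernel
evolves, indistinguishability can occur at a time of order
\((\log n)/\kappa\). This order is optimal for \(\kappa\geq n^{-1+\eta}\),
with any fixed \(\eta>0\). The positive result rests on the fact that,
before the horizon, the trained output is nearly a polynomial of bounded
degree in the choice of the training examples.
\end{abstract}

\maketitle

\tableofcontents

\section{The inference problem}
\label{sec:introduction}

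In the experiments of Power et al.~\cite{power}, the training loss gives
no sign of the late improvement in accuracy which is called
\emph{grokking}. It is natural to look for a finer quantity, computed
from the training data, which reveals it. Litman and Guo~\cite{litman}
relate population risk to training quantities by means of exchangeability.
Amir~\cite[Section~13.5]{amir} proves, in the opposite direction, that no
function of the training trajectory determines the grokking time for
every evaluation law.

Amir's examples keep the sample fixed and choose the evaluation law
freely. He observes that cross-fitting might supply the missing
information under suitable statistical hypotheses
\cite[Section~17]{amir}. We examine the most favourable such hypothesis,
namely the complete absence of distribution shift.

\begin{problem}[Training-only inference]
Let the training sample consist of \(n\) independent draws from an unknown
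evaluation law. An observer knows the model and the sample, and may
retrain on any part of it. We ask
\begin{enumerate}[label=(\roman*)]
\item whether grokking can escape such an observer,
\item until what training time the evaluation accuracy can be inferred,
\item how this time depends on the evolution of the kernel.
\end{enumerate}
\end{problem}

We answer these questions for the averaged squared loss and for models
whose initial kernel is bounded by one. The answer is expressed by
\[
    T_\star=\min\{n^3,1/\kappa\},
\]
where \(\kappa\) measures the curvature of the model in its parameters.
Inference is possible until time \(n^{-\eta}T_\star\), for every
\(\eta>0\) and all sufficiently smooth models. It is impossible at times
large compared with \(T_\star\log n\) (Theorem~\ref{thm:main}). Amir's
obstruction therefore extends to independent samples, and the exponent
of the time at which it does so cannot be lowered for any \(\kappa\).

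The usual stability argument stops at times of order \(n\), when the
model becomes able to memorize. To go further, we show that two examples
interact weakly until time \(n^{3-\eta}\), even when each has a large
effect (Section~\ref{sec:interaction}). Differences of high order of the
trained output are then negligible, also for an evolving kernel
(Theorem~\ref{thm:degree}). A theorem on polynomial threshold functions
turns this property into an estimator (Theorem~\ref{thm:jackknife}).

Two constructions account for the two terms of \(T_\star\). The first is
a linear model whose grokking is undetectable
(Theorem~\ref{thm:invisible}). The second is a smooth model which
carries out an arbitrary interpolation rule in time
\(O((\log n)/\kappa)\) (Theorem~\ref{thm:simulation}).

\section{Preliminaries}
\label{sec:background}

We first describe earlier work on the estimation of risk from the
training sample. We then state the two external results needed for the
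positive part of the theory.

\subsection{Stability, cross-validation, and estimability}

Stable learning rules have estimable risk~\cite{rogers,bousquet}.
For gradient methods with convex loss, the stability estimate of Hardt,
Recht, and Singer~\cite{hardt} is of order \(t/n\).
Patil, Wu, and Tibshirani~\cite{patil} prove the consistency of
leave-one-out along least-squares gradient descent. They assume that the
features are linear images of independent coordinates satisfying a
transport inequality, that the dimension is proportional to \(n\), and
that the total step size is bounded. In our normalization this means
\(t=O(n)\). Lu, Goodhill, and Hu~\cite{lu} allow a total step size of
order \(\log n\). For kernel ridge regression, Misiakiewicz and
Saeed~\cite{misiakiewicz} analyse generalized cross-validation under
concentration hypotheses on the features. These works treat the
untruncated squared risk. We treat bounded functions of the margin,
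which is necessary for arbitrary laws (Remark~\ref{rem:truncation}).

Gastpar, Nachum, Shafer, and Weinberger~\cite{gastpar1,gastpar2} ask
which algorithms have estimable risk, and our definition of the inference
error follows theirs. They exhibit inestimable rules for linear forms over
finite fields, an idea which we use in Corollary~\ref{cor:field}.
Bartlett and Long~\cite{bartlett} rule out tight model-dependent bounds
for least-norm interpolation. The difficulty of separating linear labels
from noise when the dimension is large is studied by Kong and
Valiant~\cite{kong} and by M\"uller, Luo, and Barber~\cite{muller}.
Our linear example requires this difficulty to persist at a sample size
for which the flow recovers the target, and with a controlled training
time. Grokking in linear models is studied in~\cite{levi,xu}.

\subsection{Two auxiliary results}

\begin{theorem}[Tropp {\cite[Theorem~1.1]{tropp}}]
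\label{quoted:tropp}
Let \(Y_1,\dots,Y_N\) be independent positive semidefinite \(d\times d\)
matrices with \(\norm{Y_i}\leq b\) and \(\sum_i\E Y_i=\Id\). Then
\(\sum_iY_i\succeq\frac12\Id\) with probability at least
\(1-de^{-1/(8b)}\).
\end{theorem}

\begin{theorem}[Kane \cite{kane}]
\label{quoted:kane}
Let \(q\) be a real polynomial of degree at most \(k\) on \(\{0,1\}^M\).
Let \(\sigma\) be uniform on \(\{0,1\}^M\), and let \(\sigma'\) be obtained
by changing one uniformly chosen coordinate. Then
\[
    \Prob\bigl(\1_{q(\sigma)>0}\ne\1_{q(\sigma')>0}\bigr)\leq C_kM^{-1/3},
\]
where \(C_k\) depends only on \(k\).
\end{theorem}

Kane obtains \(M^{-1/2}\) up to a power of \(\log M\) depending on \(k\).
The weaker form stated here is sufficient.

\section{Models, margins, and the inference horizon}
\label{sec:setting}

We define the class of models and the error of training-only inference,
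and state the main theorem.

Let \(\mathcal H\) be a real separable Hilbert space, let \(\mathcal X\)
be a measurable space, and let \(F:\mathcal H\times\mathcal X\to\R\) be
measurable. The margin of an example \(z=(x,y)\), with \(y=\pm1\), is
\(m(\theta,z)=yF(\theta,x)\).

\begin{definition}
For an integer \(\ell\geq2\) and \(0\leq\kappa\leq1\), the class
\(\Mod_\ell(\kappa)\) consists of the models which are \(C^\ell\) in
\(\theta\) and satisfy, for all \(\theta\) and \(x\),
\[
    F(0,x)=0,\qquad
    \norm{\nabla F(0,x)}\leq1,\qquad
    \norm{D^jF(\theta,x)}\leq\kappa^{j/2}\quad(2\leq j\leq\ell).
\]
Derivatives are measured in operator norm. The spaces \(\mathcal H\) and
\(\mathcal X\) are arbitrary.
\end{definition}

The case \(\kappa=0\) is that of a fixed kernel bounded by one. If \(h\)
vanishes at the origin and has derivatives of orders \(1,\dots,\ell\)
bounded by one, then its rescaling \(\alpha h(\theta/\alpha,x)\), as in
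Chizat, Oyallon, and Bach~\cite{chizat}, belongs to
\(\Mod_\ell(1/\alpha)\) for \(\alpha\geq1\).

Let \(z_0,z_1,\dots\) be independent examples with law \(\mu\). The
training sample is \(S=(z_1,\dots,z_n)\), and the other examples are used
only in proofs. For an index set \(A\) with \(|A|\leq n\), put
\[
    \Loss_A(\theta)=\frac1{2n}\sum_{i\in A}\bigl(1-m(\theta,z_i)\bigr)^2,
    \qquad
    \dot\theta_A=-\nabla\Loss_A(\theta_A),\qquad\theta_A(0)=0.
\]
The factor \(1/n\) is the same for every \(A\). Our time is \(n\) times
that of~\cite{amir}, where the loss is not averaged. Since
\(\int_0^t\norm{\dot\theta_A}^2\leq\Loss_A(0)\leq\frac12\), the flow
exists for all time and
\begin{equation}
\label{eq:apriori}
    \norm{\theta_A(t)}\leq\sqrt t.
\end{equation}

Write \([n]=\{1,\dots,n\}\) and \(\theta(t)=\theta_{[n]}(t)\). For a
function \(\phi\) of the margin, put
\[
    \Lambda_\mu^\phi(t)=\int\phi\bigl(m(\theta(t),z)\bigr)\dd\mu(z).
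\]
This quantity depends on \(S\). The choice \(\phi(u)=\1_{u>0}\) gives the
accuracy \(\acc_\mu(t)\), and \(\phi(u)=\frac12(1-u)^2\) gives the squared
risk \(\Risk_\mu(t)\). As in \cite[Definition~2.1]{amir},
\(t_{\rm mem}(\varepsilon)\) is the first time at which the training loss
is at most \(\varepsilon\).

\begin{definition}[Inference error]
Let \(\Phi(L)\) be the set of nondecreasing \(L\)-Lipschitz functions from
\(\R\) to \([0,1]\). We put
\[
    \Inf_n^\ell(\kappa,t)
    =\sup_{\substack{F\in\Mod_\ell(\kappa)\\\phi\in\Phi(1)}}\
    \inf_{\widehat\Lambda}\ \sup_\mu\
    \E\bigl|\widehat\Lambda(S)-\Lambda_\mu^\phi(t)\bigr|,
\]
where \(\widehat\Lambda\) ranges over all measurable functions of the sample.
\end{definition}

The estimator may depend on \(F\), \(\phi\), and \(t\). It therefore has
access to the trajectory, the training kernels, the cumulative
dissipation operator of~\cite{litman,amir}, and every form of
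cross-validation.

\begin{theorem}[The inference horizon]
\label{thm:main}
Put \(T_\star=\min\{n^3,1/\kappa\}\), and let \(0<\eta\leq1\).
\begin{enumerate}[label=(\roman*)]
\item There exist \(c,C>0\), depending only on \(\eta\), such that
\(\Inf_n^\ell(\kappa,t)\leq Cn^{-c}\) whenever \(\ell\geq14/\eta\) and
\(t\leq n^{-\eta}T_\star\).
\item Fix \(\ell\geq2\), and let \(\kappa\) and \(t\) depend on \(n\).
If \(t/(T_\star\log n)\to\infty\), then
\(\liminf_n\Inf_n^\ell(\kappa,t)\geq\frac14\).
\item Fix \(\ell\geq2\), and suppose that \(\kappa\geq n^{-1+\eta}\).
Then \(\Inf_n^\ell(\kappa,t)\to0\) if \(t\leq\eta(\log n)/(2\kappa)\),
whereas \(\liminf_n\Inf_n^\ell(\kappa,t)\geq\frac14\) if
\(t\geq C_\ell(\log n)/\kappa\).
\end{enumerate}
\end{theorem}

The proof is completed at the end of Section~\ref{sec:evolving}.
Throughout, \(n\) is assumed large in terms of the fixed parameters,
and the value of \(C\) may change from line to line.

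\section{Interaction between training examples}
\label{sec:interaction}

We study the initial kernel. We bound the correlation which remains
between two examples after regression on the others, extend the bound to
complex values of the resolvent parameter, and deduce an estimate for the
propagator. The exponent \(3\) originates here.

Fix \(0<\eta\leq1\) and an integer \(k\geq1\). Constants in this section
depend only on \(\eta\) and \(k\). Put
\[
    v_i=\nabla m(0,z_i),\qquad
    H_A=\sum_{i\in A}v_iv_i^*,\qquad
    \Sigma=\E\,v_1v_1^*,\qquad
    \varrho=n^{-\eta/8}.
\]
We fix \(A\) of cardinality \(N=n-k-1\) and write \(H=H_A\). The first
lemma is of a type familiar in kernel regression.

\begin{lemma}
\label{lem:covariance}
With probability at least \(1-2/N\), one has
\(N\Sigma\preceq4H+80(\log N)\Id\).
\end{lemma}

\begin{proof}
Let \(P\) be the spectral projector of \(\Sigma\) on \([N^{-3},\infty)\),
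and put \(Q=\Id-P\) and \(b=64\log N\). Since \(\tr\Sigma\leq1\), the rank
of \(P\) is at most \(N^3\). On the range of \(P\), the matrices
\[
    Y_i=(N\Sigma+b)^{-1/2}\bigl(Pv_iv_i^*P+b/N\bigr)(N\Sigma+b)^{-1/2}
\]
have norm at most \(2/b\), and their expectations sum to the identity.
By Theorem~\ref{quoted:tropp},
\(NP\Sigma P\preceq2PHP+b\,\Id\) with probability at least \(1-1/N\).

Next, \(\E\sum_{i\ne j}\ip{Qv_i}{Qv_j}^2\leq N^2\tr\bigl((Q\Sigma Q)^2\bigr)\leq1/N\).
With probability at least \(1-1/N\), the Gram matrix of the \(Qv_i\)
therefore has norm at most \(2\), and so does \(QHQ\). In this case
\(PHP\preceq2H+2QHQ\preceq2H+4\,\Id\). As \(NQ\Sigma Q\preceq\Id\), the two
events together give \(N\Sigma\preceq4H+(b+9)\Id\).
\end{proof}

Let \(v,v'\) be two further independent copies of \(v_1\). For complex
\(\lambda\notin(-\infty,0]\), put
\[
    R_\lambda=(H+\lambda)^{-1},\qquad
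    d_\lambda(v)=1+\ip v{R_\lambda v},\qquad
    \rho_\lambda(v,v')=\frac{\ip v{R_\lambda v'}}
    {\sqrt{d_\lambda(v)}\sqrt{d_\lambda(v')}}.
\]
The inner product is extended bilinearly, and square roots are principal.

\begin{proposition}
\label{prop:real}
For \(\lambda>0\), one has
\[
    \E\rho_\lambda^2\leq\frac1N\Bigl(2+\sqrt{4+80(\log N)/\lambda}\Bigr).
\]
\end{proposition}

\begin{proof}
We omit the index \(\lambda\) and establish two bounds with opposite
weights. Put \(H'=H+v'v'^*\) and \(R'=(H'+\lambda)^{-1}\). Since
\(R'v'=Rv'/d(v')\) and \(R'\preceq R\),
\[
    \frac{\rho^2}{d(v')}\leq\frac{\ip v{R'v'}^2}{1+\ip v{R'v}}.
\]
The \(N+1\) vectors forming \(H'\) are exchangeable, and
\(R'H'R'\preceq R'\). Hence
\[
    \E\frac{\rho^2}{d(v')}
    \leq\frac1{N+1}\E\frac{\ip v{R'H'R'v}}{1+\ip v{R'v}}\leq\frac1N.
\]
Let \(G\) be the event of Lemma~\ref{lem:covariance}. We integrate first
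over \(v'\) and use \(RHR\preceq R\) and \(R^2\preceq R/\lambda\) to obtain
\[
    \E\bigl[\rho^2d(v')\1_G\bigr]
    =\E\Bigl[\frac{\ip{Rv}{\Sigma Rv}}{d(v)}\1_G\Bigr]
    \leq\frac{4+80(\log N)/\lambda}N.
\]
The Cauchy--Schwarz inequality bounds \(\E[\rho^2\1_G]\) by the geometric
mean of these two quantities. Outside \(G\), we use \(\rho^2\leq1\).
\end{proof}

\begin{proposition}
\label{prop:complex}
Let \(\Omega=\{\lambda:|\lambda|\geq n^{\eta-2},\ |\arg\lambda|\leq2\pi/3\}\).
Then
\[
    \Prob\Bigl(\sup_{\lambda\in\Omega}|\rho_\lambda|>\varrho\Bigr)
    \leq Cn^{-\eta/5}.
\]
\end{proposition}

\begin{proof}
Let \(|\arg\lambda|\leq5\pi/6\), and put \(c_0=\cos(5\pi/12)\). For
\(s\geq0\), one has \(c_0(s+|\lambda|)\leq|s+\lambda|\leq s+|\lambda|\).
Moreover, the numbers \(1\) and \((s+\lambda)^{-1}\), \(s\geq0\), lie in
one sector of opening \(5\pi/6\). The spectral theorem gives
\begin{equation}
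\label{eq:sector}
    |d_\lambda(v)|\geq c_0d_{|\lambda|}(v),\qquad
    \frac{\norm{R_\lambda v}^2}{|d_\lambda(v)|}\leq\frac1{c_0^3|\lambda|}.
\end{equation}
It also gives
\(R_\lambda=R_{|\lambda|}^{1/2}(U_1+iU_2)R_{|\lambda|}^{1/2}\), where
\(U_1,U_2\) are real and self-adjoint, with norm at most \(1/c_0\).

Condition on \(H\), and put
\(\tilde v=d_{|\lambda|}(v)^{-1/2}R_{|\lambda|}^{1/2}v\) and
\(W=\E\,\tilde v\tilde v^*\). Then
\[
    \E\ip{\tilde v}{U_j\tilde v'}^2=\tr(WU_jWU_j)
    \leq c_0^{-2}\tr W^2=c_0^{-2}\E\rho_{|\lambda|}^2.
\]
Thus \(\E|\rho_\lambda|^2\leq C\E\rho_{|\lambda|}^2\). By
Proposition~\ref{prop:real}, this is at most \(Cn^{-\eta/2}\sqrt{\log n}\) on
\[
    \Omega'=\{\zeta:\tfrac12n^{\eta-2}\leq|\zeta|\leq2n,\ |\arg\zeta|\leq5\pi/6\}.
\]

If \(\lambda\in\Omega\) and \(|\lambda|\leq n\), the disc with centre
\(\lambda\) and radius \(|\lambda|/2\) lies in \(\Omega'\). The mean value
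property of the holomorphic function \(\rho_\zeta^2\) gives
\[
    |\rho_\lambda|^2\leq\frac9\pi\int_{\Omega'}
    \frac{|\rho_\zeta|^2}{|\zeta|^2}\dd\mathrm{area}(\zeta).
\]
If \(\lambda\in\Omega\) and \(|\lambda|>n\), then \(|\rho_\lambda|\leq C/n\).
Consequently
\(\E\sup_\Omega|\rho_\lambda|^2\leq Cn^{-\eta/2}(\log n)^{3/2}\), and we
conclude by Markov's inequality.
\end{proof}

For a function \(X\) of an index set, and for \(I\) disjoint from \(A\), put
\begin{equation}
\label{eq:mobius}
    \Delta_IX(A)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}X(A\cup I'),
    \quad\text{so that}\quad
    X(A\cup I)=\sum_{I'\subseteq I}\Delta_{I'}X(A).
\end{equation}

\begin{theorem}[Differences of the propagator]
\label{thm:propagator}
Let \(B\) be disjoint from \(A\), with \(|B|=k+1\). With probability at
least \(1-Cn^{-\eta/5}\), one has
\[
    \norm{\Delta_Ie^{-sH_A/n}}\leq C\varrho^{|I|-1}
\]
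for all nonempty \(I\subseteq B\) and all \(0\leq s\leq n^{3-\eta}\).
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:complex}, we may suppose that
\(|\rho_\lambda(v_a,v_b)|\leq\varrho\) for all \(\lambda\in\Omega\) and all
distinct \(a,b\in B\). Fix \(\lambda\in\Omega\). Put
\(u_a=R_\lambda v_a/\sqrt{d_\lambda(v_a)}\), and let
\(\rho_{ab}=\rho_\lambda(v_a,v_b)\) for \(a\ne b\) and \(\rho_{aa}=0\).
Since \((k+1)\varrho\leq\frac12\), the Woodbury identity and the Neumann
series give
\[
    (H_{A\cup I}+\lambda)^{-1}
    =R_\lambda-\sum_{j\geq0}(-1)^j\sum_{a_0,\dots,a_j\in I}
    \rho_{a_0a_1}\cdots\rho_{a_{j-1}a_j}\,u_{a_0}u_{a_j}^\top.
\]
The difference \(\Delta_I\) retains exactly the terms for which
\(\{a_0,\dots,a_j\}=I\). These have \(j\geq|I|-1\), so that, by
\eqref{eq:sector},
\[
    \norm{\Delta_I(H_A+\lambda)^{-1}}\leq C\varrho^{|I|-1}/|\lambda|.
\]

For \(\tau=s/n>0\), let \(\Gamma\) be the boundary of
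\(\{|\lambda|\geq1/\tau,\ |\arg\lambda|\leq2\pi/3\}\), oriented upwards.
It lies in \(\Omega\), and
\[
    e^{-\tau H_{A\cup I}}=\frac1{2\pi i}\int_\Gamma
    e^{\lambda\tau}(H_{A\cup I}+\lambda)^{-1}\dd\lambda.
\]
The assertion follows because
\(\int_\Gamma|e^{\lambda\tau}|\,|\mathrm d\lambda|/|\lambda|\) is finite
and independent of \(\tau\).
\end{proof}

\section{Differences of high order for an evolving kernel}
\label{sec:degree}

We now pass to the nonlinear flow. A comparison with the linearized
model would leave an error bound of order \(\kappa t^{3/2}\), which can be
a large power of \(n\). We instead approximate the flow by a polynomial
expression in the propagator, and use a norm in which the estimates of
Theorem~\ref{thm:propagator} can be multiplied.

In this section and the next, we put
\begin{equation}
\label{eq:parameters}
    \ell=\lceil14/\eta\rceil,\qquad
    D=4(2\ell)^\ell,\qquad
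    k=\lceil8(D+5)/\eta\rceil.
\end{equation}
We fix \(F\in\Mod_\ell(\kappa)\) and \(0<t\leq n^{-\eta}T_\star\), and write
\[
    m(A;j)=m(\theta_A(t),z_j).
\]
By \eqref{eq:apriori}, \(|m(A;j)|\leq\sqrt t+\kappa t\leq n^3\). Constants
depend only on \(\eta\).

\begin{theorem}[Approximately bounded degree]
\label{thm:degree}
Let \(A\) and \(B\) be disjoint, with \(|A|=n-k-1\) and \(|B|=k+1\), and
let \(j\notin A\cup B\). Then
\[
    \Prob\bigl(|\Delta_Bm(A;j)|>n^{-4}\bigr)\leq Cn^{-\eta/5}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1. A contraction.}
Fix an index set \(A'\) with \(|A'|\leq n\), and give \(\R^{A'}\) the norm
\(\norm u^2=\frac1n\sum u_i^2\). Write the vector of training margins as
\(V\theta+g(\theta)\), where \(V\theta=(\ip{v_i}\theta)_{i\in A'}\). Then
\(V^*V=H_{A'}/n\), and the flow is
\begin{equation}
\label{eq:split}
    \dot\theta+V^*V\theta
    =V^*\bigl(\1-g(\theta)\bigr)+g'(\theta)^*r(\theta),
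    \qquad r(\theta)=\1-V\theta-g(\theta).
\end{equation}
On continuous paths over \([0,t]\), we use the norm
\[
    \pnorm\theta=\max\Bigl\{\sup_s\norm{\theta(s)},\ \norm{V\theta}_{L^2}\Bigr\}.
\]
If \(\dot\xi+V^*V\xi=V^*p+q\) and \(\xi(0)=0\), taking the inner product
with \(\xi\) gives
\[
    \norm{\xi(s)}^2+\int_0^s\norm{V\xi}^2
    \leq\norm p_{L^2}^2+2\pnorm\xi\norm q_{L^1}.
\]
It follows that
\begin{equation}
\label{eq:energy}
    \pnorm\xi\leq\norm p_{L^2}+2\norm q_{L^1}.
\end{equation}

Let \(\mathcal P\theta\) be the solution \(\xi\) whose forcing is the
right-hand side of \eqref{eq:split} evaluated on the path \(\theta\). Put
\(\omega=\kappa t\leq n^{-\eta}\). For paths \(\theta,\theta'\) in the ball
\(\pnorm\cdot\leq2\sqrt t\), one has at each time
\[
    \norm{g(\theta)}\leq2\omega,\qquad
    \norm{g'(\theta)}\leq2\omega/\sqrt t,\qquad
    \norm{g'(\theta)-g'(\theta')}\leq(\omega/t)\norm{\theta-\theta'}.
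\]
Moreover, \(\norm{r(\theta)}_{L^1}\leq5t\) and
\(\norm{r(\theta)-r(\theta')}_{L^1}\leq3\sqrt t\,\pnorm{\theta-\theta'}\).
By \eqref{eq:energy},
\[
    \pnorm{\mathcal P\theta}\leq(1+22\omega)\sqrt t,\qquad
    \pnorm{\mathcal P\theta-\mathcal P\theta'}\leq24\omega\pnorm{\theta-\theta'}.
\]
Thus \(\mathcal P\) is a contraction of the ball. Its fixed point solves
\eqref{eq:split} and is therefore \(\theta_{A'}\).

\emph{Step 2. Polynomial approximation.}
Let \(\widetilde m(\cdot,z)\) be the Taylor polynomial of \(m(\cdot,z)\)
of degree \(\ell-1\) at the origin. Define \(\widetilde{\mathcal P}\) by
using \(\widetilde m\) in place of \(m\). For \(\norm\theta\leq2\sqrt t\),
\[
    |m-\widetilde m|\leq2\omega^{\ell/2},\qquad
    \norm{\nabla m-\nabla\widetilde m}\leq2\omega^{\ell/2}/\sqrt t,\qquad
    \norm{\nabla m}\leq3.
\]
By \eqref{eq:energy},
\(\pnorm{\widetilde{\mathcal P}\theta-\mathcal P\theta}\leq C\omega^{\ell/2}\sqrt t\)
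on the ball. In particular, \(\widetilde{\mathcal P}\) preserves the ball.
Put \(\theta_{A'}^{(0)}=0\) and
\(\theta_{A'}^{(i+1)}=\widetilde{\mathcal P}\theta_{A'}^{(i)}\). The errors
\(e_i=\pnorm{\theta_{A'}^{(i)}-\theta_{A'}}\) satisfy
\[
    e_0\leq2\sqrt t,\qquad e_{i+1}\leq24\omega e_i+C\omega^{\ell/2}\sqrt t.
\]
Since \(\omega^{\ell/2}\leq n^{-7}\) and \(t\leq n^3\), we obtain
\begin{equation}
\label{eq:approximation}
    \bigl|m(A';j)-\widetilde m(\theta_{A'}^{(\ell)}(t),z_j)\bigr|\leq Cn^{-5}.
\end{equation}

\emph{Step 3. Multiplication of differences.}
For a function \(X\) of the sets \(A'=A\cup I\), \(I\subseteq B\), with
values in a normed space, put
\[
    \norm X_*=\sum_{I\subseteq B}\varrho^{-|I|}\norm{\Delta_IX(A)}.
\]
For any bilinear product of norm at most one, \eqref{eq:mobius} gives
\[
    \Delta_I(XY)(A)=\sum_{I_1\cup I_2=I}\Delta_{I_1}X(A)\,\Delta_{I_2}Y(A).
\]
As \(\varrho\leq1\), it follows that \(\norm{XY}_*\leq\norm X_*\norm Y_*\).
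The same holds for multilinear products.

The iteration of Step 2 has the form
\[
    \theta_{A'}^{(i+1)}(s)=\int_0^se^{-(s-u)H_{A'}/n}
    \sum_{d=0}^{2\ell}T_d(A')
    \bigl[\theta_{A'}^{(i)}(u),\dots,\theta_{A'}^{(i)}(u)\bigr]\dd u,
\]
where \(T_d(A')=\frac1n\sum_{a\in A'}T_{d,a}\). Here \(T_{d,a}\) is a
\(d\)-linear map which depends only on \(z_a\) and has norm at most \(C\).
The differences of \(T_d\) of order at least two vanish, and those of
order one are at most \(C/n\). Hence \(\norm{T_d}_*\leq C\).

On the event of Theorem~\ref{thm:propagator}, one has
\(\norm{e^{-sH/n}}_*\leq C/\varrho\leq Cn\) for all \(s\leq t\). The numbers
\(N_i=1+\sup_{s\leq t}\norm{\theta^{(i)}(s)}_*\) therefore satisfy
\[
    N_0=1,\qquad N_{i+1}\leq Cn^4N_i^{2\ell}.
\]
It follows that
\(\norm{\widetilde m(\theta^{(\ell)}(t),z_j)}_*\leq CN_\ell^\ell\leq Cn^D\).
The exponent \(D\) does not depend on \(k\). Retaining the term \(I=B\)
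and using \eqref{eq:approximation} and \eqref{eq:parameters}, we find
\[
    |\Delta_Bm(A;j)|\leq Cn^D\varrho^{k+1}+Cn^{-5}\leq Cn^{-5}\leq n^{-4}.
    \qedhere
\]
\end{proof}

\section{Inference before the horizon}
\label{sec:inference}

We construct the estimator. Theorem~\ref{thm:degree} gives no bound on
the effect of a single example, and two arguments are needed to
compensate for this. The first shows that replacing an example rarely
moves a margin across a given threshold. The second corrects the effect
of removing an example, by expressing the remaining error in terms of
replacements.

Put \(a=\eta/(30(k+1))\).

\subsection{Replacement of examples}

\begin{proposition}
\label{prop:replacement}
Let \(\phi\in\Phi(n^2)\), let \(|A|=|A'|=n\), and let
\(j\notin A\cup A'\). Then
\[
    \E\bigl|\phi(m(A;j))-\phi(m(A';j))\bigr|\leq C|A\setminus A'|\,n^{-a}.
\]
\end{proposition}

\begin{proof}
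By the triangle inequality, it suffices to treat \(|A\setminus A'|=1\).
The expectation is then a number \(e\) independent of the indices.
Put \(M=\lfloor n^{3a}\rfloor\), and identify subsets of \([M]\) with
points of \(\{0,1\}^M\). For \(\sigma\subseteq[M]\), put
\[
    A_\sigma=([n]\setminus\sigma)\cup(n+\sigma),\qquad
    p(\sigma)=m(A_\sigma;0),\qquad
    q(\sigma)=\sum_{I\subseteq\sigma,\ |I|\leq k}\Delta_Ip(\varnothing).
\]
For fixed examples, \(q\) is a polynomial of degree at most \(k\).
Grouping the remaining subsets of \(\sigma\) according to their \(k+1\)
largest elements, we obtain
\begin{equation}
\label{eq:remainder}
    p(\sigma)-q(\sigma)=\sum_{B\subseteq\sigma,\ |B|=k+1}\Delta_Bp(\sigma_B),
    \qquad\sigma_B=\{i\in\sigma:i<\min B\}.
\end{equation}
For \(I\subseteq B\), put \(B_I=(B\setminus I)\cup(n+I)\), and let
\(A_0=A_{\sigma_B}\setminus B\). Then
\[
    \Delta_Bp(\sigma_B)
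    =\sum_{I\subseteq B}(-1)^{|B\setminus I|}m(A_0\cup B_I;0)
    =\sum_{I\subseteq B}(-1)^{|B\setminus I|}\Delta_{B_I}m(A_0;0).
\]
To see the second equality, expand each term by \eqref{eq:mobius}.
A proper subset of \(B_I\) contains neither \(i\) nor \(n+i\) for some
\(i\in B\), and its contributions cancel in pairs.

For each fixed \(\sigma\), the remainder \eqref{eq:remainder} is thus a
signed sum of at most \((2M)^{k+1}\leq Cn^{\eta/10}\) terms to which
Theorem~\ref{thm:degree} applies. Its absolute value is at most \(n^{-3}\)
outside an event of probability \(Cn^{-\eta/10}\). Hence
\[
    \E|\phi(p(\sigma))-\phi(q(\sigma))|\leq Cn^{-\eta/10}.
\]
Now take \(\sigma,\sigma'\) as in Theorem~\ref{quoted:kane}, independently
of the examples. Applying that theorem to \(q-s\), conditionally on the
examples, gives
\[
    e\leq Cn^{-\eta/10}
    +\int\Prob\bigl(\1_{q(\sigma)>s}\ne\1_{q(\sigma')>s}\bigr)\dd\phi(s)
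    \leq Cn^{-\eta/10}+CM^{-1/3}\leq Cn^{-a}.\qedhere
\]
\end{proof}

\subsection{Extrapolated margins}

Let \(J=\{n-k+1,\dots,n\}\). For \(j\leq n-k\), put
\(A_j=[n-k]\setminus\{j\}\) and
\begin{equation}
\label{eq:jackknife}
    \widehat m_j=\sum_{I\subseteq J}(-1)^{k-|I|}\frac{k+1}{k+1-|I|}\,m(A_j\cup I;j).
\end{equation}
This number is computed from \(S\) by \(2^k\) retrainings. For \(k=0\) it
would be the leave-one-out margin. The formula is an extrapolation in the
sample size, in the spirit of the generalized jackknife~\cite{schucany}.
It is applied to each margin before \(\phi\) is evaluated.

\begin{proposition}
\label{prop:extrapolation}
For \(\phi\in\Phi(n)\) and \(j\leq n-k\), one has
\[
    \E\bigl|\phi(\widehat m_j)-\phi\bigl(m([n+1]\setminus\{j\};j)\bigr)\bigr|
    \leq Cn^{-a}\log n.
\]
\end{proposition}

\begin{proof}
Let \(U=J\cup\{n+1,\dots,n+k+1\}\), a set with \(2k+1\) elements.
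Below, \(B\), \(J'\), and \(I'\) range over the subsets of \(U\) with
\(k+1\), \(k\), and \(k-1\) elements, respectively. For every real function
\(h\) of \(J'\), expansion of the squares gives
\begin{equation}
\label{eq:inclusion}
    \sum_B\Bigl(\sum_{J'\subset B}h(J')\Bigr)^2
    =\sum_{J'}h(J')^2+\sum_{I'}\Bigl(\sum_{J'\supset I'}h(J')\Bigr)^2
    \geq h(J)^2.
\end{equation}
This is a quantitative form of the classical injectivity of inclusion
matrices~\cite{gottlieb}.

Put \(m_B=m(A_j\cup B;j)\) and \(m_0=m([n+1]\setminus\{j\};j)\). Let
\(\widehat m(J')\) be the expression \eqref{eq:jackknife} with \(J'\) in
place of \(J\). A proper subset \(I\) of \(B\) lies in exactly
\(k+1-|I|\) of the sets \(J'\subset B\). Therefore
\[
    \sum_{J'\subset B}\widehat m(J')=(k+1)\bigl(m_B-\Delta_Bm(A_j;j)\bigr).
\]
Apply \eqref{eq:inclusion} to \(h=\widehat m-m_0\). There are at most
\(4^k\) sets \(B\). By Theorem~\ref{thm:degree}, outside an event of
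probability \(Cn^{-\eta/5}\),
\begin{equation}
\label{eq:comparison}
    |\widehat m_j-m_0|\leq b\Bigl(\max_B|m_B-m_0|+n^{-4}\Bigr),
    \qquad b=2^k(k+1).
\end{equation}

Fix \(s\in\R\). Let \(E_s\) be the event that \(s\) lies between \(m_0\)
and \(\widehat m_j\) and that \(|m_0-s|\geq n^{-2}\). Define
\[
    \psi(u)=\int_{-\infty}^u\frac{\1_{|w|\leq n^3}}{|w-s|+n^{-2}}\dd w,
\]
so that \(\psi/(12\log n)\in\Phi(n^2)\). Suppose that \(E_s\) and
\eqref{eq:comparison} hold, and put \(x=|m_0-s|\). Then
\(|m_B-m_0|\geq x/(2b)\) for some \(B\). On the interval of length
\(x/(2b)\) issuing from \(m_0\) towards \(m_B\), the integrand defining
\(\psi\) is at least \(1/(3x)\). Thus
\(|\psi(m_B)-\psi(m_0)|\geq1/(6b)\).

Both margins arise from training sets of size \(n\), which differ in at
most \(k+1\) elements. Proposition~\ref{prop:replacement} and Markov's
inequality give \(\Prob(E_s)\leq Cn^{-a}\log n\), uniformly in \(s\).
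Finally, since \(\phi\) is \(n\)-Lipschitz,
\[
    \E|\phi(\widehat m_j)-\phi(m_0)|\leq\frac2n+\int\Prob(E_s)\dd\phi(s).
    \qedhere
\]
\end{proof}

\begin{theorem}[Inference from the training sample]
\label{thm:jackknife}
Let \(F\in\Mod_\ell(\kappa)\) and \(t\leq n^{-\eta}T_\star\), with \(\ell\)
and \(k\) as in \eqref{eq:parameters}. For every law \(\mu\) and every
\(\phi\in\Phi(n)\),
\[
    \E\Bigl|\frac1{n-k}\sum_{j=1}^{n-k}\phi(\widehat m_j)-\Lambda_\mu^\phi(t)\Bigr|
    \leq Cn^{-a/4}.
\]
\end{theorem}

\begin{proof}
Put \(N=\lfloor n^{a/2}\rfloor\). The average over \([n-k]\) is the mean of
the averages over its subsets of size \(N\). By exchangeability and the
triangle inequality, it suffices to consider the average over \([N]\).

Let \(A^\circ=\{N+1,\dots,N+n\}\). For \(j\leq N\),
Propositions~\ref{prop:extrapolation} and~\ref{prop:replacement} give
\[
    \E|\phi(\widehat m_j)-\phi(m(A^\circ;j))|\leq C(N+\log n)n^{-a}.
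\]
Given the examples indexed by \(A^\circ\), the variables
\(\phi(m(A^\circ;j))\), \(j\leq N\), are independent with mean
\(\Lambda^\circ=\int\phi(m(\theta_{A^\circ}(t),z))\dd\mu(z)\). Their average
is within \(N^{-1/2}\) of \(\Lambda^\circ\) in \(L^1\). Finally,
Proposition~\ref{prop:replacement} with \(j=0\) gives
\(\E|\Lambda^\circ-\Lambda_\mu^\phi(t)|\leq CNn^{-a}\). Adding the three
errors proves the theorem.
\end{proof}

\subsection{Detection of the grokking time}

Let \(\widehat\acc(t)\) be the preceding estimator for
\(\phi(u)=\min\{1,nu_+\}\). Let \(\acc_\mu^-(t)\) be the \(\mu\)-measure of
the set of examples with margin at least \(1/n\).

\begin{corollary}
Let \(\mathcal T\) be a fixed set of at most \(n^{a/8}\) times in
\([0,n^{-\eta}T_\star]\). With probability at least \(1-Cn^{-a/16}\),
\[
    \acc_\mu^-(t)-n^{-a/16}\leq\widehat\acc(t)\leq\acc_\mu(t)+n^{-a/16}
    \qquad\text{for all }t\in\mathcal T.
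\]
\end{corollary}

\begin{proof}
One has \(\acc_\mu^-\leq\Lambda_\mu^\phi\leq\acc_\mu\). Apply
Theorem~\ref{thm:jackknife}, Markov's inequality, and a union bound.
\end{proof}

The set \(\mathcal T\) may be a geometric progression covering
\([1,n^{-\eta}T_\star]\), with ratio tending to one. An observer who
announces generalization when \(\widehat\acc\geq1-\delta\) is correct up to
\(o(1)\) in the accuracy. The announcement comes no later than the first
time in \(\mathcal T\) at which \(\acc_\mu^-\geq1-\delta+n^{-a/16}\).

\begin{remark}
\label{rem:truncation}
A truncated squared loss is a linear combination of elements of
\(\Phi(1)\), so that the truncated risk can also be inferred. Truncation is
necessary once \(t/n\to\infty\). Take \(F(\theta,x)=\theta x\) and \(y=1\),
and let \(x=1\) with probability \(p\) and \(x=t^{-1/2}\) otherwise.
The choices \(p=0\) and \(p=(nt)^{-1/2}\) give the same sample with
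probability tending to one. On this sample
\(\theta(t)=(1-e^{-1})\sqrt t\), and the two squared risks differ by a
quantity of order \(\sqrt{t/n}\).
\end{remark}

\section{An exact model of undetectable grokking}
\label{sec:invisible}

We show that the exponent \(3\) cannot be increased, even for a fixed
kernel. The label is placed in one weak direction of unknown orientation
and scale. We compute the density of the sample and find that it depends
on the labels only through a cutoff which is rarely active.

Let \(\mathcal H=\mathcal X=\R^n\) and
\[
    F(\theta,x)=\ip\theta x\1_{\norm x\leq1},\qquad\sigma^2=\frac1{4n}.
\]
For \(w\in\R^n\setminus\{0\}\), draw a uniform sign \(\xi\) and an
independent centred Gaussian vector \(\zeta\) in \(w^\perp\), with variance
\(\sigma^2\) in each direction. Put
\[
    x=\xi\frac w{\norm w^2}+\zeta,\qquad\text{so that}\qquad\ip wx=\xi.
\]
Under the law \(\mu_w^1\), the label is \(y=\xi\). Under \(\mu_w^0\), it is
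an independent uniform sign. The inputs have the same law in both cases.

Let \(L=L_n\to\infty\), with \(L\leq n\). We choose the direction of \(w\)
uniformly and, independently, we choose \(\log(\norm w/2n)\) uniformly in
\([0,\log L]\). Denote by \(\mathbf P^i\) the resulting law of a sample of
size \(n\) from \(\mu_w^i\).

\begin{theorem}[Undetectable grokking]
\label{thm:invisible}
Fix \(0<\varepsilon\leq1/8\).
\begin{enumerate}[label=(\roman*)]
\item The total variation distance between \(\mathbf P^0\) and
\(\mathbf P^1\) is at most \(C/\log L\), with \(C\) absolute.
\item Under \(\mu=\mu_w^0\), one has \(\acc_\mu(t)\leq\frac12\) for all \(t\).
\item Under \(\mu=\mu_w^1\), the ratio \(t_{\rm mem}(\varepsilon)/n\) is
bounded in probability. Moreover, in probability,
\[
    \sup_{t_{\rm mem}(\varepsilon)\leq t\leq n^3}
    \bigl|\acc_\mu(t)-\tfrac12\bigr|\to0,
    \qquad
    \sup_{t\geq L^3n^3\log n}\bigl(1-\acc_\mu(t)+\Risk_\mu(t)\bigr)\to0.
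\]
\end{enumerate}
\end{theorem}

Let \(X\) be the matrix whose rows are the training inputs, and now write
\(\xi=Xw\in\{\pm1\}^n\) and \(r=\norm w\). In an orthonormal basis whose
last vector is \(w/r\), one has
\begin{equation}
\label{eq:design}
    X=\begin{pmatrix}Z&\xi/r\end{pmatrix}.
\end{equation}
The \(n\times(n-1)\) matrix \(Z\) has independent \(N(0,\sigma^2)\) entries
and is independent of \((w,\xi)\).

\begin{lemma}
\label{lem:inverse}
For fixed \(\xi,\xi'\in\{\pm1\}^n\), there is a function \(\Xi\geq1\) of
\(Z\) such that \(\E\log\Xi\) is bounded by an absolute constant and, for
all \(r>0\),
\[
    \max\bigl\{\norm{X^{-1}},\norm{X^{-1}\xi'}\bigr\}\leq\Xi\,(r+2n).
\]
\end{lemma}

\begin{proof}
Let \(Z^\dagger\) be the pseudoinverse of \(Z\), and let \(u\) be a unit
normal to its range. Direct multiplication shows that
\begin{equation}
\label{eq:inverse}
    X^{-1}h=(Z^\dagger h,0)+\frac{\ip uh}{\ip u\xi}(-Z^\dagger\xi,r).
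\end{equation}
We claim that each of the five variables
\[
    |\ip u\xi|^{-1},\quad|\ip u{\xi'}|,\quad
    \frac{\norm{Z^\dagger\xi}}{2n},\quad
    \frac{\norm{Z^\dagger\xi'}}{2n},\quad
    \frac{\norm{Z^\dagger}}{2n}
\]
exceeds \(s\geq1\) with probability at most \(C/s\). Up to sign, \(u\) is
uniform on the sphere. A coordinate of \(\sqrt n\,u\) has bounded density
and second moment one, which settles the first two cases.

Complete \(Z\) by an independent Gaussian column \(g\) to a square matrix
\(Y\). The norm of a column of \(Y^{-1}\) is the reciprocal of the distance
from one row of \(Y\) to the span of the others. By rotational invariance,
\(\norm{Y^{-1}h}\) thus has the law of \(\norm h/(\sigma|G|)\), where \(G\)
is standard normal. The first block of \(Y^{-1}h\) is
\(Z^\dagger h-\ip uh\ip ug^{-1}Z^\dagger g\). Given \(Z\) and \(\ip ug\), the
vector \(Z^\dagger g\) is symmetric. Hence
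\(\norm{Y^{-1}h}\geq\norm{Z^\dagger h}\) with conditional probability at
least \(\frac12\), and
\[
    \Prob\bigl(\norm{Z^\dagger h}>2ns\bigr)\leq\frac{2\norm h}{s\sqrt n}.
\]
This settles the third and fourth cases. For the fifth, integrate the
inequality over a standard Gaussian vector \(h\), and note that
\(\norm{Z^\dagger h}\geq\norm{Z^\dagger}\) with conditional probability at
least \(\Prob(|G|\geq1)\).

Let \(M\) be the maximum of \(1\) and the five variables. By
\eqref{eq:inverse}, we may take \(\Xi=2M^3\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:invisible}]
\emph{The density of the sample.}
Let \(p_w\) be the value at \(\pm1\) of the density of
\(N(0,\sigma^2\norm w^2)\). Consider the probability density
\[
    \widetilde\pi(w)=c_L\,p_w^n\1_{\norm w\leq2nL}.
\]
Under \(\widetilde\pi\), the direction of \(w\) is uniform, and
\(s=\norm w/2n\) has density proportional to \(s^{-1}e^{-1/(2s^2)}\) on
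\((0,L]\). This function differs from \(s^{-1}\1_{[1,L]}\) by an absolute
constant in \(L^1\). Thus \(\widetilde\pi\) is within \(C/\log L\) of the
original law of \(w\) in total variation, and it suffices to prove (i)
for \(\widetilde\pi\).

Fix \(\xi\), and let \(P_\xi\) be the conditional law of \(X\) in the
standard basis. Let \(\gamma\) be the density of a square matrix with
independent \(N(0,\sigma^2)\) entries. Given \(w\), the matrix \(X\) is such
a matrix conditioned on \(Xw=\xi\). Denoting its columns by \(X_j\), we see
that \((w,X_1,\dots,X_{n-1})\) has density
\[
    \widetilde\pi(w)\frac{\gamma(X)}{|w_n|^np_w^n},
    \qquad\text{where}\quad
    X_n=\frac1{w_n}\Bigl(\xi-\sum_{j<n}w_jX_j\Bigr).
\]
The Jacobian matrix of \(w\mapsto X_n\) is \(-X/w_n\). Almost surely \(X\)
is invertible, and then \(w=X^{-1}\xi\). By a change of variables,
\(P_\xi\) has density
\begin{equation}
\label{eq:density}
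    c_L\frac{\gamma(X)}{|\det X|}\1_{\norm{X^{-1}\xi}\leq2nL}.
\end{equation}
Only the indicator depends on \(\xi\). By Lemma~\ref{lem:inverse},
\[
    d_{\rm TV}(P_\xi,P_{\xi'})
    =P_\xi\bigl(\norm{X^{-1}\xi'}>2nL\bigr)
    \leq\Prob\bigl(\Xi(s+1)>L\bigr),
\]
where \(\Xi\) is independent of \(s\). If \(2\Xi\leq L\), the last event
implies \(s>L/(2\Xi)\). Since the density of \(s\) is at most
\(2/(s\log L)\), its conditional probability is at most
\(2\log(2\Xi)/\log L\). This bound is trivially valid if \(2\Xi>L\). Thus
\(d_{\rm TV}(P_\xi,P_{\xi'})\leq C/\log L\).

The label vector \(y\) is uniform in both experiments. Given \(y\), the law
of \(X\) is \(P_y\) in one and \(2^{-n}\sum_\xi P_\xi\) in the other. This
proves (i). Assertion (ii) holds because the margin of a new example is
symmetric under \(\mu_w^0\).

\emph{Memorization.}
We return to the original law of \(w\) and take \(y=\xi\). An input has
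norm greater than one with exponentially small probability. We may
therefore assume that all training inputs lie in the unit ball.
Put \(\tau=t/n\), so that \(y-X\theta=e^{-\tau XX^*}y\). Since
\(e^{-u}\leq(1+u)^{-1}\) for \(u\geq0\), and \(XX^*\succeq ZZ^*\),
\[
    2\Loss_{[n]}(\theta(t))\leq\frac1n\ip y{e^{-\tau XX^*}y}
    \leq Q(\tau):=\frac1n\ip y{(\Id+\tau ZZ^*)^{-1}y}.
\]
Let \(p=1+\lceil n/\sqrt\tau\rceil\). If \(p<n\), let \(Z_1\) consist of
\(n-p\) columns of \(Z\). The mean of an inverse Wishart matrix gives
\(\E\tr(Z_1^*Z_1)^{-1}=4n(n-p)/(p-1)\). Since \(y\) is independent of \(Z\),
\begin{equation}
\label{eq:Q}
    \E Q(\tau)\leq\frac1n\Bigl(p+\frac1\tau\E\tr(Z_1^*Z_1)^{-1}\Bigr)
    \leq\frac2n+\frac5{\sqrt\tau}.
\end{equation}
If \(p\geq n\), the final bound follows from \(Q\leq1\). By Markov's
inequality, \(t_{\rm mem}(\varepsilon)/n\) is bounded in probability.

\emph{The plateau.}
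Write \(\theta=(\alpha,\beta)\) in the basis of \eqref{eq:design}. Apart
from the exponentially unlikely truncation, the margin of a new example
has law \(N(\beta/r,\sigma^2\norm\alpha^2)\). One has
\(\mathrm d\beta/\mathrm d\tau=r^{-1}\ip y{e^{-\tau XX^*}y}\). For
\(t\leq n^3\), this gives
\[
    0\leq\frac\beta r\leq\frac n{r^2}\int_0^{n^2}Q(\tau)\dd\tau.
\]
By \eqref{eq:Q}, the right-hand side has conditional expectation at most
\(12n^2/r^2\). It tends to zero in probability, because \(r/n\to\infty\) in
probability.

For \(t\geq t_{\rm mem}(\varepsilon)\), one has
\(\norm{X\theta}\geq\sqrt n/2\), and hence
\(\norm{Z\alpha}\geq\sqrt n(\frac12-\beta/r)\). The usual bound for a
Gaussian matrix gives \(\norm Z\leq2\) with probability tending to one.
Thus \(\sigma\norm\alpha\geq\frac18-o(1)\) throughout
\([t_{\rm mem}(\varepsilon),n^3]\), and the accuracy tends uniformly to
\(\frac12\) there.

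\emph{Generalization.}
Since \(Xw=y\), Lemma~\ref{lem:inverse} and \(r\leq2nL\leq2n^2\) give
\[
    \norm{\theta(t)-w}\leq r\exp\Bigl(-\frac t{n\norm{X^{-1}}^2}\Bigr)
    \leq2n^2\exp\Bigl(-\frac t{16\,\Xi^2L^2n^3}\Bigr).
\]
With probability tending to one, \(64\,\Xi^2\leq L\). For
\(t\geq L^3n^3\log n\), almost every example with \(\norm x\leq1\) then has
margin within \(2n^{-2}\) of one. This completes the proof.
\end{proof}

\begin{remark}
The training trajectory is a function of the sample. The loss curve, the
signal channel, and all cross-validation estimates therefore have
asymptotically the same joint law in the two experiments. This is
compatible with the exchangeability identity of~\cite{litman}, which
concerns the model trained on \(n-1\) examples. Here all \(n\) examples are
needed to determine \(w\), and none is left to confirm it.
\end{remark}

\section{Kernel evolution and loss of identifiability}
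\label{sec:evolving}

We turn to the second term of \(T_\star\). We construct a smooth model in
which one group of parameters records the sample and thereby excites an
unstable direction associated with it. The idea of making gradient
training carry out a prescribed learning rule goes back to Abbe and
Sandon~\cite{abbe}. We need a version for full-batch flow, with bounded
derivatives and logarithmic time.

\subsection{Realization of an interpolation rule}

Let \(\mathcal X\) be finite, and let \(\mathcal S\) be a family of
unordered samples, each having \(n\) distinct inputs. Suppose that a
classifier \(h_S:\mathcal X\to\{\pm1\}\), agreeing with the labels of \(S\),
is given for every \(S\in\mathcal S\).

\begin{theorem}
\label{thm:simulation}
Let \(\ell\geq2\) and \(0<\kappa\leq1\), and let \(n\) be large in terms of
\(\ell\). There is a model \(F\in\Mod_\ell(\kappa)\) such that, for every
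\(S\in\mathcal S\), the flow trained on \(S\) satisfies
\[
    \max_x|F(\theta(t),x)-h_S(x)|\leq\frac{C_\ell\log n}n
    \qquad\text{for all }t\geq\frac{C_\ell\log n}\kappa.
\]
\end{theorem}

\begin{proof}
Let \(\theta=(a,b)\in\R^{\mathcal X}\times\R^{\mathcal S}\). Fix a smooth
function \(\chi:\R\to[0,1]\), equal to one on \((-\infty,\frac18]\) and to
zero on \([\frac14,\infty)\). Put
\[
    c_S=\frac1n\sum_{(x,y)\in S}ye_x,\qquad
    \psi_S(a)=n^{-\ell}\chi\bigl(n^2\norm{a-c_S}^2\bigr),
\]
and
\[
    F_0(\theta,x)=\chi\Bigl(\frac{\norm\theta^2}{32}\Bigr)
    \Bigl(a_x+\sum_{S\in\mathcal S}h_S(x)\bigl(b_S^2+b_S\psi_S(a)\bigr)\Bigr).
\]
For \(S\ne S'\), one has \(n^2\ip{c_S}{c_{S'}}\leq n-1\). Hence
\begin{equation}
\label{eq:separation}
    n^2\norm{\alpha c_S-c_{S'}}^2\geq(n-1)(\alpha-1)^2+\alpha^2+1
    \qquad(\alpha\geq0).
\end{equation}
Taking \(\alpha=1\) shows that the supports of the \(\psi_S\) are disjoint.
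Their derivatives up to order \(\ell\) are bounded in terms of \(\ell\), and
the quadratic form \(\sum_Sh_S(x)b_S^2\) has norm one. The derivatives of
\(F_0\) of orders \(1,\dots,\ell\) are therefore bounded by a constant
\(K\geq1\) depending only on \(\ell\). The model
\(F(\theta,x)=F_0(\sqrt\kappa\,\theta/K,x)\) belongs to
\(\Mod_\ell(\kappa)\). Its outputs at time \(t\) are those of the flow of
\(F_0\) at time \(\kappa t/K^2\), so it suffices to study \(F_0\).

Fix \(S\), and consider \(a=\alpha c_S\) and \(b=\beta e_S\), with
\(\alpha\geq0\) and \(\norm\theta<2\). By \eqref{eq:separation}, all
\(\psi_{S'}\) with \(S'\ne S\) vanish near this point. Every training
margin is equal to
\[
    u=\frac\alpha n+\beta^2+\beta\psi(\alpha),\qquad
    \psi(\alpha)=n^{-\ell}\chi\bigl(n(\alpha-1)^2\bigr).
\]
The gradient is tangent to the \((\alpha,\beta)\)-plane. In the time
variable \(s\) defined by \(\mathrm ds=(1-u)\,\mathrm dt\), the flow becomes
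\[
    \frac{\mathrm d\alpha}{\mathrm ds}=1+n\beta\psi'(\alpha),\qquad
    \frac{\mathrm d\beta}{\mathrm ds}=2\beta+\psi(\alpha),\qquad
    \alpha(0)=\beta(0)=0.
\]

Let \(s_*\) be the first value of \(s\) at which \(u=1\). Since
\(|n\psi'|\leq Cn^{-1/2}\), one has \(0\leq\beta\leq1\) and
\(\frac12\leq\mathrm d\alpha/\mathrm ds\leq2\) on \([0,s_*)\). If \(s_*>3\),
then
\[
    \beta(3)\geq\frac12\int_0^{3/2}\psi\geq n^{-\ell-1},\qquad
    \beta(s)\geq n^{-\ell-1}e^{2(s-3)}\quad(3\leq s<s_*).
\]
Thus \(s_*\leq3+\frac12(\ell+1)\log n\) and \(\alpha\leq2s_*\). In
particular, \(\norm\theta^2=\alpha^2/n+\beta^2<4\), so the planar solution
is the solution of the full system.

Finally,
\[
    \frac{\mathrm du}{\mathrm ds}
    =\frac1n\Bigl(\frac{\mathrm d\alpha}{\mathrm ds}\Bigr)^2
    +\Bigl(\frac{\mathrm d\beta}{\mathrm ds}\Bigr)^2\geq4\beta^2.
\]
In the original time, \(u\) increases, remains below one, and reaches
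\(\frac12\) by time \(2s_*\). Thereafter \(\beta^2\geq\frac14\), so that
\(\dot u\geq1-u\). Hence \(1-u\leq1/n\) for \(t\geq2s_*+\log n\). The
assertion follows from
\(F_0(\theta,x)=a_x+h_S(x)(u-\alpha/n)\) and \(|a_x|\leq\alpha/n\).
\end{proof}

We apply the theorem to Gaussian elimination over a finite field,
following the idea of~\cite{gastpar1}.

\begin{corollary}
\label{cor:field}
Under the hypotheses of Theorem~\ref{thm:simulation}, there exist
\(F\in\Mod_\ell(\kappa)\) and random laws \(\mu_w^0,\mu_w^1\) whose samples
of size \(n\) are within \(2/n\) in total variation. Under \(\mu_w^0\), the
label is a uniform sign independent of the input. Under \(\mu_w^1\), with
probability at least \(1-2/n\), all evaluation margins are within
\(C_\ell(\log n)/n\) of one for all \(t\geq C_\ell(\log n)/\kappa\).
\end{corollary}

\begin{proof}
Let \(p\geq n\) be an odd prime and \(\mathcal X=\mathbb F_p^n\). Choose
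\(w\) uniformly in \(\mathcal X\setminus\{0\}\), and draw \(x\) uniformly
subject to \(w\cdot x=\pm1\). The label is \(w\cdot x\) under \(\mu_w^1\) and
an independent uniform sign under \(\mu_w^0\).

Given \(w\) and \(\xi=Xw\), the input matrix \(X\) is uniform on a set of
\(p^{n(n-1)}\) matrices. After a change of basis, its last column is
\(\xi\ne0\) and its other columns are uniform. It is therefore invertible
with probability \(\prod_{j=1}^{n-1}(1-p^{-j})\geq1-2/n\). For invertible
\(X\), each \(\xi\in\{\pm1\}^n\) arises from exactly one \(w\). Hence \(\xi\)
is uniform given such an \(X\), which proves the bound on total variation.

Let \(\mathcal S\) consist of the labelled bases of \(\mathcal X\). Put
\(h_S(x)=1\) if \((X^{-1}y)\cdot x=1\), and \(h_S(x)=-1\) otherwise. Under
\(\mu_w^1\), this classifier makes no error when \(X\) is invertible, and
Theorem~\ref{thm:simulation} applies.
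\end{proof}

\subsection{Optimality of the logarithm}

When \(\kappa\) is not too small, the classical stability
argument~\cite{hardt} shows that the preceding construction cannot be
accelerated.

\begin{proposition}
\label{prop:log}
If \(n^{-1+\eta}\leq\kappa\leq1\) and \(t\leq\eta(\log n)/(2\kappa)\), then
\(\Inf_n^2(\kappa,t)\leq Cn^{-\eta/8}\), where \(C\) depends only on \(\eta\).
\end{proposition}

\begin{proof}
Put \(N=\lceil n^{\eta/4}\rceil\), \(A=[n]\setminus[N]\), and
\(\xi=\theta-\theta_A\). Let \(r_i=m(\theta,z_i)-1\) and
\(r_i'=m(\theta_A,z_i)-1\). Both \(\ip{\nabla m(\theta,z_i)}\xi\) and
\(\ip{\nabla m(\theta_A,z_i)}\xi\) are within \(\kappa\norm\xi^2/2\) of
\(r_i-r_i'\). Since both losses are at most \(\frac12\),
\[
    \ip{\nabla\Loss_A(\theta)-\nabla\Loss_A(\theta_A)}\xi
    \geq-\frac{\kappa\norm\xi^2}{2n}\sum_{i\in A}(|r_i|+|r_i'|)
    \geq-\kappa\norm\xi^2.
\]
On the ball \eqref{eq:apriori}, one has
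\(\norm{\nabla m}\leq G:=1+\sqrt{\log n}\). Hence, almost everywhere,
\[
    \frac{\mathrm d}{\mathrm dt}\norm\xi\leq\kappa\norm\xi+\frac Gn\sum_{i\leq N}|r_i|.
\]
By exchangeability \(\E|r_i|\leq1\), so that
\(\E\norm{\xi(t)}\leq GNte^{\kappa t}/n\). The average of
\(\phi(m(\theta_A(t),z_j))\) over \(j\leq N\) thus estimates
\(\Lambda_\mu^\phi(t)\) with expected error at most
\(N^{-1/2}+G^2Nn^{-\eta/2}\log n\leq Cn^{-\eta/8}\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The classes \(\Mod_\ell(\kappa)\) decrease with \(\ell\). Assertion (i) and
the first half of (iii) therefore follow from
Theorem~\ref{thm:jackknife} and Proposition~\ref{prop:log}.

For the lower bounds, take \(\phi(u)=\min\{1,u_+\}\). If
\(t\geq C_\ell(\log n)/\kappa\), use Corollary~\ref{cor:field}. If
\(t/(n^3\log n)\to\infty\), use Theorem~\ref{thm:invisible} with
\(L=\min\{n,(t/(n^3\log n))^{1/3}\}\), noting that its model belongs to
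every \(\Mod_\ell(\kappa)\). Any sequence as in (ii) splits into
subsequences of these two kinds.

In either case, \(\Lambda_\mu^\phi(t)\leq\frac12\) under \(\mu_w^0\), while
\(\E\Lambda_\mu^\phi(t)\to1\) under \(\mu_w^1\). An estimator may be assumed
to take values in \([0,1]\), and its expectations in the two experiments
then differ by \(o(1)\). The sum of its two expected errors is at least
\(\frac12-o(1)\). Its error is therefore at least \(\frac14-o(1)\) for
some law.
\end{proof}

\section{Conclusion}

Amir's obstruction to training-only inference does not require a change
of distribution. Without one, however, it requires time. Until
\(n^{-\eta}\min\{n^3,1/\kappa\}\), the training sample determines the
distribution of the evaluation margins up to a vanishing error, whatever
the law of the data. Shortly after \(\min\{n^3,1/\kappa\}\), it need not
distinguish a nearly perfect classifier from one at chance level.

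The two terms have different origins. With a fixed kernel, the
correlation between two examples, after regression on the others,
remains small until a time close to \(n^3\). With an evolving kernel, a
difference between two samples can be amplified exponentially at the rate
\(\kappa\). The positive result shows that no combination of these effects
lowers the exponent.

\subsection{Further questions}

For a fixed kernel, a gap remains between \(n^{3-\eta}\) and
\(n^3\log n\). The order \(k\) in \eqref{eq:parameters} is very large, and
the estimator is not proposed as a practical procedure. We do not know
whether ordinary leave-one-out attains the same horizon for gradient flow.

The lower bounds are worst-case statements. Their laws depend on \(n\),
and the model of Corollary~\ref{cor:field} has more than exponentially
many parameters. It would be interesting to reach the time
\((\log n)/\kappa\) with a standard architecture.

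Finally, Theorem~\ref{thm:degree} uses the squared loss and bounds on
derivatives of high order. Under a bound on the second derivative alone,
our results determine the horizon only for \(\kappa\geq n^{-1+\eta}\).
The remaining range, and the case of the logistic loss, are left open.

\appendix

\section{Notation}

\begin{center}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Notation & Meaning\\
\midrule
\(\Mod_\ell(\kappa)\) & Models with \(\ell\) derivatives and curvature parameter \(\kappa\)\\
\(\theta_A(t)\), \(m(A;j)\) & Flow trained on the indices \(A\), and its margin at \(z_j\)\\
\(\Phi(L)\) & Nondecreasing \(L\)-Lipschitz functions with values in \([0,1]\)\\
\(\Lambda_\mu^\phi(t)\) & Population mean of \(\phi\) applied to the margin\\
\(\Inf_n^\ell(\kappa,t)\), \(T_\star\) & Inference error, and the horizon \(\min\{n^3,1/\kappa\}\)\\
\(H_A\), \(R_\lambda\) & Sum of the \(v_iv_i^*\) over \(A\), and its resolvent\\
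\(\rho_\lambda\), \(\varrho\) & Residual correlation of two examples, and its bound \(n^{-\eta/8}\)\\
\(\Delta_I\) & Difference with respect to the inclusion of the examples in \(I\)\\
\(\widehat m_j\) & Extrapolated margin \eqref{eq:jackknife}\\
\(\mu_w^1\), \(\mu_w^0\) & Laws with labels given by \(w\), and with random labels\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
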